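# When quasi-mode collapse never ends: sharp recovery times for variational inference on the sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

In variational inference (VI) with a Gaussian mixture, a component can lose almost all its weight, linger, and only much later find the missing mode. Soletskyi, Gabrié and Loureiro called this *quasi-mode collapse* and estimated heuristically that it lasts a time $O(e^{R^2})$ for modes at distance $2R$. We determine the exponential order of this time as $R\to\infty$ in their model: two unit-covariance modes, two components with means on the sphere of radius $R$, and exact gradient flow. With their parametrization of the weights, the exponent depends only on the initial overlap $m$ of the lagging mean with the mode found first. The time is $e^{(E(m)+o(1))R^2}$ for $m<1/2$, where $E$ is explicit and rises to $9/8$. It is infinite for $m>1/2$. The parametrization also matters. For unequal target weights, unequal initial weights and random initial means in dimension $d\gg R^4$, their flow and the Fisher–Rao weight flow recover in time $e^{(1+o(1))R^2}$, whereas softmax weights never recover, with probability tending to one.

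## 1 Introduction

Variational inference approximates a target distribution $p$ by minimizing $D_{\rm KL}(q\|p)$ over a tractable family. When $p$ is multi-modal, descent algorithms often miss some modes, even if the family contains $p$. A basic question is whether training for longer repairs this.

Soletskyi, Gabrié and Loureiro (2024), henceforth SGL, studied the question for a bi-modal Gaussian mixture with modes $\pm\mu_\star$ of norm $R$. With trainable weights, they observed long transients in which one weight nearly vanishes. A heuristic separation of time scales, started from zero overlap, gave a duration $O(e^{R^2})$. At larger $R$ their simulations showed no recovery. Simulations cannot distinguish an exponentially long transient from an attractor, so it remained unclear which one occurs, and from which initial conditions.

We show that both occur, and locate the boundary between them. All results concern the two-component spherical model of SGL, under exact gradient flow and for large $R$. Our **main findings** are:

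- The loss has an exponentially small barrier where the light component makes an angle of $60^\circ$ with the occupied mode. Behind it lies a collapsed local minimum, although the weights are free.
- For a class of *fast* weight dynamics, which includes that of SGL, we compute the recovery exponent from almost every fixed initial condition. It equals $1$ at zero overlap, approaches $9/8$ at the barrier, and is infinite beyond it.
- For *slow* weight dynamics, which include softmax, collapse is permanent once two distinct means start on the same side of the equator. With unequal weights and a random start in dimension $d\gg R^4$, no dynamics in either class improves the exponent $1$, and the slow ones never recover.

**Related work —** The closest work is SGL. The model, the equations for the overlaps, the picture of a fast weight following a slow mean, and the equilibrium weight $e^{-R^2(1+m)}$ at negative overlap are theirs. Fogliani et al. (2026) analyze annealing in the same spherical model with fixed weights, and treat trainable weights numerically. Huix et al. (2024) and Petit-Talamon et al. (2025) also study mixture VI with fixed weights.

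For maximum likelihood, freeing the weights is known to help (Xu et al., 2018). Balanov and Bendory (2026) prove that it removes all spurious optima for univariate Gaussian mixtures with a known common variance and enough components. They also describe a nearly weightless component crossing between modes, and compute an exponential escape time for EM linearized at a saddle. Our objective is the reverse KL divergence, and our estimates follow the whole nonlinear trajectory.

The proofs use two classical ideas: the Bregman potential of mirror descent (Beck and Teboulle, 2003) and a single-crossing comparison (Karlin, 1968).

## 2 Mode collapse with trainable weights

Fix $w_\star\in(0,1)$ and let $\gamma=w_\star/(1-w_\star)$. In dimension $d\ge2$, consider

$$p=w_\star\mathcal N(\mu_\star,I_d)+(1-w_\star)\mathcal N(-\mu_\star,I_d),\qquad q=w_1\mathcal N(\mu_1,I_d)+w_2\mathcal N(\mu_2,I_d),$$

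with $\mu_\star,\mu_1,\mu_2\in\mathbb S^{d-1}(R)$. Write $w=w_2=1-w_1$ and $\mathcal L=D_{\rm KL}(q\|p)$. The overlaps are $m_i=\mu_i^\top\mu_\star/R^2$ and $s=\mu_1^\top\mu_2/R^2$. We study the flow

$$\dot\mu_i=-\nabla^{\mathbb S}_{\mu_i}\mathcal L,\qquad \dot w=-M(w)\,\partial_w\mathcal L, \tag{1}$$

where $\nabla^{\mathbb S}$ is the spherical gradient. The mobility $M:[0,1]\to[0,\infty)$ is a fixed Lipschitz function that encodes the parametrization of the weights. If $w$ reaches an endpoint, it is held there while its velocity points outward.

**Fast and slow weights —** We call the weights

- *fast* if $M\ge c_0(w_1w_2)^k$ for some $c_0>0$ and $0\le k<2$;
- *slow* if $M\le\kappa(w_1w_2)^2$ for some $\kappa\ge1$.

The flow of SGL has $M=w_1^2+w_2^2$ and is fast. So is the Fisher–Rao, or exponentiated gradient, flow $M=w_1w_2$. Gradient flow on softmax logits has $M=2(w_1w_2)^2$. It is slow, and remains so if its learning rate is multiplied by any constant.

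**Recovery time —** A solution covering only one mode has loss at least about $\log(1/w_\star)$ or $\log(1/(1-w_\star))$. Fix any $\varepsilon_0>0$ below both values and set

$$T=\inf\{t\ge0:\mathcal L(t)\le\varepsilon_0\}.$$

The problem is unchanged if we exchange the two components, or replace $(\mu_\star,w_\star)$ by $(-\mu_\star,1-w_\star)$. We use these symmetries freely.

## 3 Recovery from mode collapse

### 3.1 A barrier at overlap one half

Let $\mathcal L_0$ be the loss of $q=\mathcal N(\mu_\star,I_d)$, and call $\Gamma=\mathcal L_0-\mathcal L$ the *gain*. With $u=u(m)=\sqrt{2-2m}$, define

$$a(m)=\begin{cases}1+m,& m\le0,\\ 1-m+mu,&0\le m\le\sqrt3-1,\\ u^2+m^2/2,& m\ge\sqrt3-1,\end{cases}\qquad E(m)=a(m)+\frac{m_+^2}{2}. \tag{2}$$

Here $e^{-a(m)R^2}$ is the scale of the best weight for a component at overlap $m$. We have $a>1$ on $(0,\frac12)$, and $a$ decreases strictly from $1$ to $\frac12$ on $[\frac12,1]$. The function $E$ increases strictly up to $E(\frac12)=\frac98$, then decreases strictly to $E(1)=1$.

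**Proposition 1.** *Fix $\delta\in(0,\frac12]$. Uniformly in $d$ and $|m|\le1-\delta$, as $R\to\infty$,*

$$\max\{\Gamma:\ m_1\ge\delta,\ m_2=m,\ w\in[0,1]\}=e^{-(E(m)+o(1))R^2}.$$

*For large $R$, the loss has a local minimum with $m_1,m_2>\frac12$ and $\mathcal L\ge\log(1/w_\star)-o(1)$.*

The barrier has a geometric meaning. For $0\le m\le\sqrt3-1$ we have $E=(u+m)^2/2$. The quantity $R(u+m)$ is the length of the broken path from $\mu_\star$ to $\mu_2$ and then to the hyperplane separating the modes. This length would be $R$ if $\mu_2$ lay on the segment from $\mu_\star$ to the origin. On the sphere it peaks at $3R/2$, at an angle of $60^\circ$.

### 3.2 Fast weights

By symmetry, almost every initial condition can be assumed to satisfy $m_1(0)>|m_2(0)|$.

**Theorem 2.** *Let the weights be fast. Fix $w(0)\in(0,1)$ and overlaps $m_1(0)>|m_2(0)|$, and put $\bar m=m_2(0)$. The following hold uniformly in $d$ and $s(0)$.*

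*(i) If $\bar m<\frac12$, then*

$$\lim_{R\to\infty}\frac{\log T}{R^2}=E(\bar m)=\begin{cases}1+\bar m,&\bar m\le0,\\ \frac12\big(\bar m+\sqrt{2-2\bar m}\big)^2,&0\le\bar m<\frac12.\end{cases}$$

*(ii) If $\bar m>\frac12$ and $R$ is large, then $m_1,m_2>\frac12$ at all times and $T=\infty$.*

The exponent predicted by SGL is thus exact at $\bar m=0$, but the bound $O(e^{R^2})$ fails for every $\bar m\in(0,\frac12)\cup(\frac12,1)$. Recovery is also exponentially slow when $\bar m<0$, that is, when the means start in opposite hemispheres.

### 3.3 Slow weights

A single Gaussian flows to $\mu_\star$ or to $-\mu_\star$ according to whether its overlap is above or below $m^\circ=-\log\gamma/(2R^2)$.

**Theorem 3.** *Let the weights be slow. Fix $w(0)\in(0,1)$ and $\zeta>0$. There are $\delta_0,R_0>0$, independent of $d$, with the following property. If $R\ge R_0$, $s(0)\le1-\zeta$ and $m_1(0),m_2(0)\ge m^\circ+R^{-3}$, then $m_1,m_2\ge\delta_0/2$ for all large $t$, and $T=\infty$.*

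The mechanism is that $\log w$ and $\mu_2$ now both move at speeds proportional to $w$. The light mean keeps sliding toward the occupied mode while its weight decays. Stopping at an overlap in $[0,\frac12]$ would require a weight as small as $e^{-R^2}$, because $a\ge1$ there. The mean crosses the barrier before the weight can get that small.

### 3.4 Random initialization

**Corollary 4.** *Fix $w(0)\in(0,1)$, draw $\mu_1(0),\mu_2(0)$ independently and uniformly on the sphere, and let $R\to\infty$.*

*(i) Let $d$ be fixed. For fast weights, $\mathbb P(T=\infty)\to2\,\mathbb P(m_1(0)>\frac12)^2$, which is $2/9$ for $d=2$ and $1/8$ for $d=3$. For slow weights, $\liminf\mathbb P(T=\infty)\ge\frac12$.*

*(ii) Let $d/R^4\to\infty$, $w_\star\ne\frac12$ and $w(0)\neq\frac12$. For fast weights, $\log T/R^2\to1$ in probability. For slow weights, $\mathbb P(T=\infty)\to1$.*

Every Lipschitz mobility comparable to a power $(w_1w_2)^k$ is either fast or slow. In the regime of (ii), none of them improves the exponent found by SGL, and recovery stops altogether at the softmax value $k=2$.

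## 4 Conclusion

In the spherical two-component model at large separation, mode collapse with trainable weights can be transient or permanent. For fast weights the two outcomes are separated at overlap $1/2$, and the duration of the transient is known to exponential order. With softmax weights, permanent collapse is the typical outcome in high dimension for an unbalanced target.

The barrier comes from the spherical geometry, and we make no claim about unconstrained means. We also do not determine how large $R$ must be, the behavior at exactly $\bar m=\frac12$, or the effect of finite step and batch sizes.

# Appendix

Throughout, $R$ is large. The positive constants $c,C$ and the $o(\cdot)$ terms may depend on the fixed parameters, but not on $d$ or on the state. Differential inequalities hold for almost every $t$.

## A The landscape near the collapsed state

### A.1 The loss and its gradients

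Let $\phi_1,\phi_2,\phi_\star$ be the Gaussian densities centered at $\mu_1,\mu_2,\mu_\star$. Put

$$D=|\mu_1-\mu_2|,\qquad\alpha=|\mu_1-\mu_\star|,\qquad\beta=|\mu_2-\mu_\star|,\qquad m_2=\cos\vartheta,\qquad\ell=\log\frac{w}{1-w}.$$

With ${\rm sp}(t)=\log(1+e^t)$ and $z\sim\mathcal N(0,1)$, define

$$S_A(x)=\mathbb E\,{\rm sp}(A(z-x)),\qquad y(m)=R(m-m^\circ),\qquad H(m)=S_{2R}(y(m)).$$

Since $\log p(x)=\log(w_\star\phi_\star(x))+{\rm sp}(-2\mu_\star^\top x-\log\gamma)$,

$$\mathcal L=\log(1/w_\star)+D_{\rm KL}(q\|\phi_\star)-w_1H(m_1)-w_2H(m_2). \tag{3}$$

In particular, $\mathcal L\ge\log(1/w_\star)-o(1)>\varepsilon_0$ whenever both $m_i$ exceed a positive constant.

Let $K_i=D_{\rm KL}(\phi_i\|q)$ and $I=w_1K_1+w_2K_2$. Then $0\le K_i\le\min(\log(1/w_i),D^2/2)$, so $I\le w\log(e/w)$. Also $D_{\rm KL}(q\|\phi_\star)=\sum_iw_iR^2(1-m_i)-I$. Hence

$$\Gamma=I-w_1U(m_1)-w_2U(m_2),\qquad U(m)=R^2(1-m)-H(m)+H(1). \tag{4}$$

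We have $U'=-R^2b$, where $b(m)=\mathbb E\tanh(R(y(m)+z))$. We use the following facts.

- $U(m)=R^2(1-|m|)+O(R)$, $U(1)=0$ and $U(-1)=\log\gamma+o(1)$.
- For $|m|\ge\delta$, $b(m)={\rm sign}(m)+o(1)$. Thus $\alpha^2/4\le U(m_1)\le\alpha^2/2$ when $m_1\ge\delta$.
- For $y=y(m)\ge0$, $b(m)\ge\mathbb E\tanh(y+z)\ge c\min(y,1)$.

Differentiating (4) in $w$ gives

$$\partial_w\mathcal L=U(m_2)-U(m_1)-K_2+K_1,\qquad|\partial_w\mathcal L|\le4R^2. \tag{5}$$

The loss is convex in $w$.

Integration by parts gives $\nabla_{\mu_1}I=f\,(\mu_1-\mu_2)$, where

$$f=\int\frac{w_1\phi_1\,w_2\phi_2}{q}\le\min\big(w_1,\ w_2,\ \sqrt{w_1w_2}\,e^{-D^2/8}\big). \tag{6}$$

We recover the equations of SGL:

$$\begin{aligned}\dot m_1&=w_1(1-m_1^2)b(m_1)-(m_2-m_1s)f,\\ \dot s&=-2(1-s^2)f+w_1b(m_1)(m_2-m_1s)+w_2b(m_2)(m_1-m_2s),\end{aligned} \tag{7}$$

and symmetrically for $\dot m_2$. Cauchy–Schwarz gives $|m_2-m_1s|\le\sqrt{1-m_1^2}\,\min(1,D/R)$. Since $\alpha^2=2R^2(1-m_1)$, it follows that

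$$\dot\alpha\le Dw-w_1b(m_1)\frac{1+m_1}{2}\alpha\le Dw-\frac\alpha8\qquad\text{if }m_1\ge\delta,\ w\le\tfrac12. \tag{8}$$

Finally, the gain never decreases:

$$\dot\Gamma\ge|\dot\mu_1|^2+|\dot\mu_2|^2+M(w)(\partial_w\mathcal L)^2\,\mathbf 1_{0<w<1}. \tag{9}$$

### A.2 Gaussian averages of the softplus

Let $N_A=-S_A'$ and $J_A(x)=\max_{0\le v\le A}(vx-v^2/2)$. Thus $J_A(x)=x_+^2/2$ for $x\le A$, and $J_A(x)=Ax-A^2/2$ for $x\ge A$.

**Lemma 5.** *Let $1\le A\le2R$.*

*(a) $S_A$ is decreasing, convex and log-concave. Moreover $S_A(x)=Ax_-+O(R)$ and $S_A(x)/(4+2x_-)\le N_A(x)\le AS_A(x)$.*

*(b) For $x\ge-2R$, $\log S_A(x)=-J_A(x)+O(\log R)$.*

*(c) For $\sqrt R\le x\le A-\sqrt R$, $N_A(x)/S_A(x)=x+O(\sqrt R)$.*

*(d) If $\lambda\ge1$ and $S_A(x)\le\lambda S_{2R}(y)$, then $N_A(x)\le\lambda N_{2R}(y)$.*

*Proof.* (a) The softplus is increasing and convex. It is log-concave because ${\rm sp}(t)\le e^t$, and convolutions of log-concave functions are log-concave (Prékopa, 1973). The approximation follows from $0\le{\rm sp}(t)-t_+\le\log2$, and the upper bound on $N_A$ from ${\rm sp}'\le{\rm sp}$. For $x\le0$ we have $N_A\ge A/2$ and $S_A\le A(2+|x|)$. For $x\ge0$, use that $N_A/S_A$ is nondecreasing.

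(b) Let $v$ attain the maximum in $J_A(x)$. For the upper bound, use ${\rm sp}(t)\le(1+t_+)e^{vt/A}$ and shift the Gaussian by $v$. This gives $S_A(x)\le e^{-J_A(x)}(1+A(1+x_-))$. For the lower bound, use ${\rm sp}(t)\ge\log2\cdot\min(1,e^t)$ and keep only $z\in[v,v+1/R]$.

(c) Bound the derivative of the convex function $-\log S_A$ by its difference quotients with steps $\pm\sqrt R$, and apply (b).

(d) Choose $x_0$ with $S_A(x_0)=S_{2R}(y)$. The function $\chi(z)={\rm sp}(2R(z-y))-{\rm sp}(A(z-x_0))$ has mean zero. It either vanishes or changes sign once, from negative to positive. Hence $\mathbb E[z\chi(z)]\ge0$, which by Gaussian integration by parts says $N_A(x_0)\le N_{2R}(y)$. If $x\ge x_0$, convexity gives $N_A(x)\le N_A(x_0)$. If $x<x_0$, log-concavity gives $N_A(x)\le N_A(x_0)S_A(x)/S_A(x_0)\le\lambda N_A(x_0)$. ∎

### A.3 The light component

Set $x=-\ell/D-D/2$ and abbreviate

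$$S=S_D(x)=\mathbb E_{\phi_2}\log(1+e^\ell\phi_2/\phi_1),\quad H=H(m_2),\quad N_S=N_D(x),\quad N_H=N_{2R}(y(m_2)),$$

with $S=N_S=0$ at $w=0$. Informally, $S$ is the marginal cost of placing weight at $\mu_2$, and $H$ is the reward coming from the missing mode.

Let $Q(w)=D_{\rm KL}(q\|\phi_1)=wD^2/2-I$. Then (4) becomes

$$\Gamma=w(H-H(1))-Q(w)+\tfrac w2(D^2-\beta^2)-w_1U(m_1), \tag{10}$$

$$\partial_w\mathcal L=Q'(w)-(H-H(1))-\tfrac12(D^2-\beta^2)-U(m_1). \tag{11}$$

Here $Q'(w)=S-\mathbb E_{\phi_1}\log(1+e^\ell\phi_2/\phi_1)$, which lies in $[S-2w,S]$ for $w\le\frac12$. Define

$$\Omega_\delta=\{\alpha\le1,\ |m_2|\le1-\delta,\ w\le e^{-\delta R^2}\}.$$

On this set $D=Ru(m_2)+O(1)$.

**Lemma 6.** *Fix $\delta,\varepsilon>0$. Uniformly on $\Omega_\delta$:*

*(a) $w\le3e^{-\delta R^2/2}S$.*

*(b) $\partial_w\mathcal L=S-H+o(S+H)+O(R\alpha)$.*

*(c) $w(H-S)-o(w(S+H))-\alpha^2\le\Gamma\le wH-wS/5$.*

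*(d) $|\dot\mu_2|\le2Rw(S+H)+w\alpha$, and*

$$R\dot\vartheta=w\big[N_H\sin\vartheta-N_S(\cos(\vartheta/2)+o(1))+O(\alpha)\big].$$

*(e) If $m_2\ge\varepsilon$ and $w\ge e^{-(a(m_2)-\varepsilon)R^2}$, then $S\ge e^{cR^2}H$. If $w\le e^{-(a(m_2)+\varepsilon)R^2}$, then $S\le(1-c)H$, and $S\le e^{-cR^2}H$ when in addition $m_2\ge0$.*

*Proof.* (a) As a function of $e^\ell$, $S$ is concave and vanishes at $0$. So $S/e^\ell$ is nonincreasing. At $\ell=-\delta R^2/2$ we have $x\le0$, hence $S\ge\frac12\log2>\frac13$.

(b) Use (11), part (a), $D^2-\beta^2=O(R\alpha)$, and $H(1)=o(H)$. The last estimate follows from Lemma 5(b).

(c) For $v\le w$, monotonicity and concavity give $\frac{v}{2w}S(w)\le S(v)\le S(w)$. Integrating $Q'$ yields $wS/4-w^2\le Q\le wS$. By (a), the cross term in (10) is at most $\alpha^2/16+CR^2w^2=\alpha^2/16+o(wS)$ in absolute value. Now use $\alpha^2/8\le w_1U(m_1)\le\alpha^2/2$.

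(d) We have $w-f=wN_S/D$. Therefore $-\dot\mu_2$ is the tangential part of

$$w\Big[N_S\frac{\mu_2-\mu_1}{D}+N_H\frac{\mu_\star}{R}+(\mu_1-\mu_\star)\Big].$$

The bound on $|\dot\mu_2|$ follows from Lemma 5(a). The unit tangent $n$ in the direction of increasing $\vartheta$ satisfies $n^\top\mu_\star/R=-\sin\vartheta$ and $n^\top(\mu_2-\mu_\star)/\beta=\cos(\vartheta/2)$, which gives $\dot\vartheta$.

(e) Write $m=m_2$ and $w=e^{-\hat aR^2}$. Since $S$ increases with $w$, it suffices to take $\hat a=a(m)\mp\varepsilon$. Lemma 5(b) gives

$$\log H=-R^2m_+^2/2+o(R^2),\qquad\log S=-R^2J_u(\hat a/u-u/2)+o(R^2). \tag{12}$$

For $m\ge0$, formula (2) says exactly that $\xi=a(m)/u-u/2$ is the nonnegative solution of $J_u(\xi)=m^2/2$. Since $J_u$ is strictly increasing on $[0,\infty)$, all claims follow for $m\ge0$.

Now let $\hat a=a(m)+\varepsilon$. If $-\varepsilon/4\le m\le0$, then $\hat a/u-u/2\ge\varepsilon/4$, and (12) again suffices. If $m\le-\varepsilon/4$, Lemma 5(a) gives $H=2R^2|m|+O(R)$ and $S=R^2(2|m|-\varepsilon)_++O(R)$. ∎

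### A.4 The barrier

**Lemma 7.** *Fix $\delta\in(0,\frac12]$ and $\varepsilon\in(0,1)$.*

*(a) If $m_1\ge\delta$, $|m_2|\le1-\delta$ and $\Gamma\ge0$, then the state lies in $\Omega_{\delta/2}$.*

*(b) On $\Omega_\delta$, $\ \Gamma+R^{-3}w(S+H)\le e^{-(E(m_2)-\varepsilon)R^2}$.*

*(c) On $\Omega_\delta$, if $a(m_2)+\varepsilon\le R^{-2}\log(1/w)\le a(m_2)+3\varepsilon$, then $\Gamma+\alpha^2\ge e^{-(E(m_2)+4\varepsilon)R^2}$.*

*Proof.* (a) By (4), $wU(m_2)+w_1\alpha^2/4\le w\log(e/w)$. Hence $w\le e^{1-U(m_2)}\le e^{-\delta R^2/2}$, and then $\alpha=o(1)$.

(b) Suppose first that $m_2\ge\varepsilon/4$. By Lemma 6(c), the left side is at most $2wH-wS/6$. If $w\ge e^{-(a(m_2)-\varepsilon/4)R^2}$, this is negative by Lemma 6(e). Otherwise (12) gives the required bound on $2wH$.

Suppose now that $m_2\le\varepsilon/4$. By (4) and $S+H\le CR^2$, the left side is at most

$$w(2-\log w-U(m_2))\le e^{1-U(m_2)}=e^{-(1-|m_2|)R^2+O(R)}.$$

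In this range $E(m_2)\le1+m_2\le1-|m_2|+\varepsilon/2$.

(c) Lemma 6(c),(e) give $\Gamma+\alpha^2\ge cwH$. Apply (12). ∎

**Lemma 8 (trap).** *Fix $\varepsilon>0$. If $m_1,m_2>\frac12$ and $\Gamma\ge e^{-(9/8-\varepsilon)R^2}$ at some time, then the same holds at all later times, and $T=\infty$.*

*Proof.* The bound on $\Gamma$ persists by (9). At a first exit time we may label the components so that $m_2=\frac12\le m_1$. Lemma 7(a),(b) then give $\Gamma\le e^{-(9/8-\varepsilon/2)R^2}$, a contradiction. Equation (3) and the monotonicity of $\mathcal L$ give $T=\infty$. ∎

*Proof of Proposition 1.* The upper bound is Lemma 7(a),(b). The lower bound is Lemma 7(c) with $\alpha=0$. Now maximize $\Gamma$ over the compact set $\{m_1,m_2\ge\frac12\}$. Since $E(\frac34)<E(\frac12)$, no maximizer has an overlap equal to $\frac12$. A maximizer is therefore a local minimum of $\mathcal L$, and (3) bounds its loss. ∎

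## B Fast weights: proof of Theorem 2

For use in Appendix D, we work under a weaker hypothesis. Fix $w(0)\in(0,1)$, $\bar m$ and $\Delta>0$, and assume that at some time $t'\le1$,

$$m_1\ge|\bar m|+\Delta,\qquad m_2=\bar m+o(1),\qquad w\le1-\Delta. \tag{13}$$

Theorem 2 is the case $t'=0$. Write $\bar E=E(\bar m)$. Since $k<2$,

$$P(w):=\int_0^w\frac{v\,dv}{M(v)}\le Cw^{2-k}\qquad(w\le1-\Delta).$$

While $0<w\le1-\Delta$, we have $\frac{d}{dt}P(w)=-w\,\partial_w\mathcal L$.

**Step 1: the weight vanishes before the mean moves —** Fix $0<\nu<\min(\Delta/8,a(\bar m)/4)$. Put $t_0=e^{\nu R^2}$ and $\omega=e^{-\Delta R^2/4}$.

While $m_1-|m_2|\ge\Delta/2$, equation (5) gives $\partial_w\mathcal L\ge\Delta R^2/8$ whenever $w\ge\omega$. So $w$ decreases above $\omega$ and cannot cross $\omega$ upward. Up to time $t_0$,

$$\int_{t'}^tw\le\frac{8P(1-\Delta)}{\Delta R^2}+\omega t_0=o(1).$$

By (7), $|\dot m_2|\le2w$ and $\dot m_1\ge-w$. The condition on the overlaps therefore persists until $t_0$, and $m_2=\bar m+o(1)$ throughout.

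The same bound gives $w(t)\le\max(\omega,o(1)/(t-t'))$, so $w\le1/t_0$ on $[t_0/2,t_0]$. Together with (8), this shows that at time $t_0$,

$$w\le1/t_0,\qquad\alpha\le17R/t_0. \tag{14}$$

For the same reasons, (14) persists while $m_2$ stays in the *window* $|m_2-\bar m|\le r$, for any fixed $r\le\Delta/4$. During that time the state lies in $\Omega_\nu$.

**Step 2: the gain reaches its optimal order —** Fix a small $\varepsilon>0$. Choose $r$ so that $a$ and $E$ vary by less than $\varepsilon$ on the window. Put

$$w_e=e^{-(a(\bar m)+2\varepsilon)R^2},\qquad g_0=e^{-(\bar E+5\varepsilon)R^2},\qquad g_1=e^{-(\bar E-2\varepsilon)R^2},$$

and define

$$W=B(w)+2\alpha^2,\qquad B(w)=\int_{w_e}^w\frac{v-w_e}{M(v)}\,dv\ge0.$$

We first bound $W(t_0)$. If $w(t_0)\ge w_e$, then $B\le P(1/t_0)$. Otherwise (1) and (5) give

$$B\le w_e\int_{w(t_0)}^{w(0)}\frac{dv}{M(v)}\le4R^2t_0w_e\le4R^2/t_0.$$

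Thus $W(t_0)\le e^{-cR^2}$, with $c$ independent of $\varepsilon$.

In the window, convexity in $w$ and Lemma 7(c) give

$$\dot B\le-(w-w_e)\partial_w\mathcal L\le\Gamma(w,\mu_1,\mu_2)-\Gamma(w_e,\mu_1,\mu_2)\le\Gamma-g_0+\alpha^2.$$

The first inequality remains valid when $w$ is held at $0$. The first inequality in (8) gives $\frac d{dt}\alpha^2\le-\alpha^2+CR^2w^2$. As long as $\Gamma\le g_0/2$, Lemma 7(b) gives

$$w(S+H)\le R^3(g_1-\Gamma)\le2R^3\frac{g_1}{g_0}(g_0-\Gamma)\le e^{8\varepsilon R^2}(g_0-\Gamma).$$

By Lemma 6(a), $R^2w^2=o(g_0-\Gamma)$ if $\varepsilon$ is small compared with $\nu$. Combining these estimates with Lemma 6(d),

$$\dot W\le-\tfrac12(g_0-\Gamma)-\alpha^2,\qquad|\dot\mu_2|\le-e^{9\varepsilon R^2}\dot W.$$

For small $\varepsilon$, the mean $\mu_2$ therefore travels a distance $o(1)$ in this phase and stays in the window. Since $\dot W\le-g_0/4$, there is a time $t_1\in[t_0,t_0+1/g_0]$ at which

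$$\Gamma\ge g_0/2,\qquad m_1=1-o(1),\qquad m_2=\bar m+o(1).$$

**Step 3: lower bounds —** If $\bar m>\frac12$, then $\bar E<\frac98$. For small $\varepsilon$, Lemma 8 applies at $t_1$. This proves (ii).

For any $\bar m$, we have $\Gamma\le g_1$ until $m_2$ leaves the window, so recovery cannot occur earlier. To leave the window, $\mu_2$ must travel at least $rR/2$ after $t_1$. By (9), $\int|\dot\mu_2|^2\le g_1$ over that period. Cauchy–Schwarz gives

$$T\ge(rR/2)^2/g_1\ge e^{(\bar E-2\varepsilon)R^2}.$$

**Step 4: crossing the sphere —** Now let $\bar m<\frac12$. Fix $m^+\in(\bar m,\frac12)$ and $0<\delta<\min(\frac1{100},1+\bar m,\bar E/7)$. Take $\varepsilon$ so small that $\bar E+7\varepsilon<E(m^+)$.

Consider the times after $t_1$ until $m_2$ leaves $(-1+\delta,m^+)$. Since $\Gamma\ge g_0/2$, Lemma 7(a) and continuity keep the state in $\Omega_{\delta/2}$. Lemma 7(b) prevents $m_2$ from reaching $m^+$. We claim that during this period

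$$\max\big(|\dot\mu_1|,\ |\dot\mu_2|,\ w|\partial_w\mathcal L|\big)\ge\Gamma/R^3. \tag{15}$$

Suppose not, and recall that $0<\Gamma\le wH\le CR^2w$. By (8), $|\dot\mu_1|\ge\alpha/8-Dw$, so $\alpha\le CRw$. Lemma 6(a) then gives $R^2\alpha=o(S)$, and Lemma 6(b) gives $S=(1+o(1))H$. By Lemma 5(d),(a), $N_S\le(1+o(1))N_H$ and $N_H\ge H/(3R)$.

Now

$$\sin\vartheta-\cos(\vartheta/2)=\cos(\vartheta/2)\,(u(m_2)-1)\ge c,$$

because $-1+\delta\le m_2\le m^+<\frac12$. Lemma 6(d) yields $|\dot\mu_2|\ge R\dot\vartheta\ge cwH/R\ge c\Gamma/R$. This contradiction proves (15).

Since $M\ge cw^2$ here, (9) and (15) give $\dot\Gamma\ge c\Gamma^2/R^6$. Hence $m_2$ reaches $-1+\delta$ at a time $t_2\le t_1+CR^6/g_0$. At that time $w\ge\Gamma/H\ge cg_0/R^2$.

**Step 5: arrival —** Consider the region $\mathcal A=\{m_1\ge1-2\delta,\ m_2\le-1+2\delta\}$ and put $\omega'=e^{-3\delta R^2}$. On $\mathcal A$ we have $D^2/8\ge0.48R^2$ and $|U(m_2)-U(m_1)|\le2\delta R^2+O(1)$.

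The inequality $\log(1+v)\le\sqrt v$ gives $0\le\log(1/w_i)-K_i\le w_i^{-1/2}e^{-D^2/8}$. So on $\mathcal A$,

$$\partial_w\mathcal L=U(m_2)-U(m_1)+\ell+o(1)\qquad\text{for }w\in[\omega',1-\omega']. \tag{16}$$

By convexity, $\partial_w\mathcal L\le-1$ for $w\le\omega'$ and $\partial_w\mathcal L\ge1$ for $w\ge1-\omega'$.

If $w(t_2)<\omega'$, the weight reaches $\omega'$ within time $C/w(t_2)\le CR^2/g_0$. Meanwhile $\int w\le P(\omega')=o(1)$, so the state stays in $\mathcal A$. From then on $w\in[\omega',1-\omega']$, and (7) gives

$$\dot m_1\ge\tfrac{\omega'}2(1-m_1)-e^{-0.48R^2},\qquad\dot m_2\le-\tfrac{\omega'}2(1+m_2)+e^{-0.48R^2}.$$

The state remains in $\mathcal A$. After a further time $2R^2/\omega'$, both $1-m_1$ and $1+m_2$ stay below $e^{-R^2/4}$. Equation (16) then reads $\partial_w\mathcal L=\ell+\log\gamma+o(1)$. So $w$ comes within any fixed distance of $1-w_\star$ in time $O(\omega'^{-2})$.

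By the log-sum inequality,

$$\mathcal L\le D_{\rm KL}\big((w_1,w_2)\,\|\,(w_\star,1-w_\star)\big)+R^2(1-m_1)+R^2(1+m_2),$$

which is then below $\varepsilon_0$. Altogether,

$$T\le t_0+CR^6/g_0+e^{7\delta R^2}\le e^{(\bar E+6\varepsilon)R^2}.$$

Letting $\varepsilon\to0$ here and in Step 3 proves (i). ∎

## C Slow weights: proof of Theorem 3

For slow weights, (1) and (5) give

$$|\dot\ell|\le\kappa w_1w_2|\partial_w\mathcal L|\le4\kappa R^2w_1w_2,\qquad|\dot w|\le4\kappa R^2w^2. \tag{17}$$

**Step 1: leaving the equator —** We may assume $\zeta\le\frac1{25}$. Let $\delta_0<\frac1{10}$ be a small constant. Consider the initial time interval on which

$$|\ell|<\zeta R^2/8,\qquad s<1-\zeta/2,\qquad\min(m_1,m_2)<\delta_0.$$

On it, (6) gives $f\le w_ie^{-\zeta R^2/16}$. By (7), $\dot m_i\ge cw_i\min(y(m_i),1)$ whenever $m^\circ+R^{-3}\le m_i\le\frac12$. Each overlap therefore increases while it is below $\frac12$, and

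$$\int w_i\,\mathbf 1_{m_i\le2\delta_0}\,dt\le C\delta_0+o(1),$$

with $C$ independent of $\delta_0$.

One component, say the second, stays below $\delta_0$ on the whole interval. By (17), $\ell$ changes by at most $C\delta_0R^2$. When $s\ge\frac12$, the term $w_1b(m_1)(m_2-m_1s)$ in $\dot s$ is nonpositive unless $m_1\le2\delta_0$. Hence $s\le1-\zeta+C\delta_0$.

For small $\delta_0$, neither of the first two conditions can fail. The interval is finite because $w_2$ is bounded below on it. So there is a time $t'$ at which $m_1,m_2\ge\delta_0$ and $|\ell|\le R^2/200$.

Put $a_0=1-\delta_0/4$. Let $t^\times$ be the first time after $t'$ at which

$$\min(m_1,m_2)=\delta_0/2\qquad\text{or}\qquad|\ell|=a_0R^2+R^{3/2}.$$

If $t^\times=\infty$, the theorem follows from (3). Assume $t^\times<\infty$. We show that the trajectory enters the trap of Lemma 8 before $t^\times$.

**Step 2: the heavy mean has relaxed —** Let $\omega=e^{-R^2/100}$ and $\rho=(\alpha-20w\beta)_+$. Suppose $w\le2\omega$ at a time in $[t',t^\times]$. We have $D\le\alpha+\beta$ and $|\dot\beta|\le fD+w\beta$. With (8) and (17), this gives

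$$\frac d{dt}(\alpha-20w\beta)\le-\frac{\alpha}{10}+2w\beta,\qquad\text{hence}\qquad\dot\rho\le-\rho/10. \tag{18}$$

If $w\le\omega$ at some time, then by (17), $w\le2\omega$ during the preceding period of length $1/(8\kappa R^2\omega)$. That period lies after $t'$, since $w(t')>2\omega$. As $w\ge e^{-R^2}$ up to $t^\times$, we conclude that on $[t',t^\times]$,

$$w\le\omega\quad\Longrightarrow\quad\rho\le w\ \text{ and }\ \alpha\le41Rw. \tag{19}$$

The same holds with the components exchanged. By Lemma 6(a), the terms in $\alpha$ in Lemma 6(b)–(d) are then negligible.

**Step 3: no overlap reaches $\delta_0/2$ —** Suppose $m_2(t^\times)=\delta_0/2$. We show $\dot m_2>0$ at that time, which is impossible at a first hitting time.

If $w\ge\omega$, the repulsion in (7) is at most

$$w\min(D/R,\ \omega^{-1/2}e^{-D^2/8})\le w/4.$$

The attraction is at least $0.9w$, so $\dot m_2>0$.

If $w<\omega$, the state lies in $\Omega_{1/100}$ by (19). Since $a(\delta_0/2)>1>a_0$, Lemma 6(e) gives $S\ge e^{cR^2}H$. Lemmas 5(a) and 6(d) then give $\dot\vartheta<0$.

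**Step 4: a decaying weight leads into the trap —** We may now label the components so that $\ell(t^\times)=-a_0R^2-R^{3/2}$. Let $t_a$ be the last earlier time with $\ell=-a_0R^2$. On $[t_a,t^\times]$ we have $w=e^{-(a_0+o(1))R^2}$.

The equation $a(m)=a_0$ has a unique root $m^*=\cos\vartheta^*$ in $(0,1)$, and it lies in $(\frac12,\sqrt3-1)$. Since $\vartheta^*<\pi/3$, we can fix $\eta>0$ with

$$\sin\vartheta^*<(1-\eta)\cos(\vartheta^*/2).$$

Call a time in $[t_a,t^\times]$ *active* if $\beta\ge R/4$ and $S\ge(1-\eta)H$. By Lemma 6(e), $m_2\le m^*+o(1)$ at active times.

*At inactive times, $\partial_w\mathcal L\le CR\rho$.* If $\beta\ge R/4$, Lemma 6(b) even gives $\partial_w\mathcal L<0$. If $\beta<R/4$, then $D\le R/2$, and (11) gives

$$\partial_w\mathcal L\le Q'(w)+\alpha\beta-(H-H(1)).$$

We have $Q'(0)=0$ and $Q''=\int(\phi_2-\phi_1)^2/q\le2(e^{D^2}-1)$. Therefore $Q'(w)\le Cwe^{R^2/4}(\beta^2+\rho^2)$. Also $\alpha\beta\le20w\beta^2+R\rho$. By convexity of $H$ and Lemma 5,

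$$H-H(1)\ge\frac{\beta^2}{2R}N_{2R}(y(1))\ge\beta^2R^{-C}e^{-R^2/2}.$$

This dominates the other terms in $\beta^2$, since $we^{R^2/4}\le e^{-0.7R^2}$. The claim follows.

By (18) and (19), $\int_{t_a}^{t^\times}\rho\le10\,w(t_a)$. So $\ell$ decreases by $o(1)$ in total during inactive times. There must be a first active time $t_b$, and $\ell(t_b)\ge-a_0R^2-1$.

*At active times, $R\dot\vartheta\le-cwS$ and $|\dot\ell|\le CwS$.* The second bound follows from (17) and Lemma 6(b). For the first, note that $x>0$ because $1-m_2\le a_0-\delta_0/4$. Hence $N_S\ge S/4$. Fix a small $\varepsilon>0$ and use Lemma 6(d) in two cases.

- If $m_2\le m^*-\varepsilon$, then $S\ge e^{cR^2}H$ and the term in $N_S$ dominates.
- If $|m_2-m^*|\le\varepsilon$, then $x$ and $y(m_2)$ both equal $R(m^*+O(\varepsilon))$. Since $m^*<u(m^*)$, Lemma 5(c) gives the same value for $N_S/S$ and $N_H/H$. Thus
$$R\dot\vartheta\le wSRm^*\Big[\frac{\sin\vartheta^*}{1-\eta}-\cos\frac{\vartheta^*}2+O(\varepsilon)\Big]\le-cwS.$$

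Since $\vartheta\in[0,\pi]$, the variable $\ell$ changes by $O(R)$ on the maximal active interval starting at $t_b$. That interval therefore ends before $t^\times$. At its end $m_2\le m^*+o(1)$, which excludes $\beta=R/4$. So $S=(1-\eta)H$ there.

At that time Lemma 6(e) forces $m_2=m^*+o(1)>\frac12$, while $m_1=1-o(1)$ by (19). Lemma 6(c) gives

$$\Gamma\ge\tfrac\eta2wH=e^{-(E(m^*)+o(1))R^2}.$$

Since $E(m^*)<\frac98$, Lemma 8 applies and completes the proof. ∎

## D Random initialization: proof of Corollary 4

**Fixed dimension —** The law of $(m_1,m_2,s)$ at time $0$ does not depend on $R$. Almost surely $|m_1|\ne|m_2|$ and $s<1$. After applying the symmetries, Theorem 2 holds with

$$\bar m={\rm sign}(m_1m_2)\min(|m_1|,|m_2|),$$

and $\bar m\ne\frac12$ almost surely. Theorem 3 applies for large $R$ whenever $m_1m_2>0$, an event of probability $\frac12$. Dominated convergence and Fatou's lemma give (i).

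**High dimension —** By symmetry, assume $\gamma>1$ and $w(0)<\frac12$. With probability tending to one, $m_i(0)=o(R^{-2})$ and $s(0)=o(1)$. Since $m^\circ=-\log\gamma/(2R^2)$, Theorem 3 settles the slow case.

For fast weights, fix a small $h>0$. On $[0,h]$, (7) gives $s,|m_i|\le\frac12$. Hence $f\le e^{-R^2/8}$, the overlaps stay above $m^\circ/2$, and $b(m_i)\ge c/R$. Define

$$F(m)=\int_0^m\frac{dv}{(1-v^2)b(v)},\qquad\tau_i(t)=\int_0^tw_i.$$

Equation (7) gives $F(m_i(t))=\tau_i(t)+o(1/R)$. On $[m^\circ/2,\frac12]$, the bounds on $b$ give $F'\ge1$ and $F(m)={\rm artanh}\,m+o(1)$.

Fix $\bar w\in(w(0),\frac12)$. As long as $w\le\bar w$, we have $\tau_1-\tau_2\ge(1-2\bar w)t$. Thus $m_2\le m_1$, and so $U(m_2)\ge U(m_1)$, except during an initial period of length $o(1/R)$. In that period $|U(m_2)-U(m_1)|=o(R)$.

By (5), $\dot w\le C+C(U(m_1)-U(m_2))_+$ whenever $w\ge w(0)$. It follows that $w\le w(0)+Ch+o(1)$. For small $h$ this is below $\bar w$, so the bound holds on all of $[0,h]$.

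At time $h$ we thus have $m_1-|m_2|\ge ch$ and $-o(1)\le m_2\le h+o(1)$. Along any subsequence on which $m_2(h)$ converges, (13) holds with $t'=h$ and some $\bar m\in[0,h]$. Appendix B gives

$$\log T/R^2\to E(\bar m)\in[1,1+h].$$

Since $h$ is arbitrarily small, $\log T/R^2\to1$ in probability. ∎
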